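\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb, amsfonts, mathtools}
\usepackage[T1]{fontenc}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Circ}{\mathbb{S}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
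\newcommand{\one}{\mathrm{I}}
\newcommand{\two}{\mathrm{II}}

\begin{document}

\title{Exact Low-Speed Path Following Through Singularities for Analytic Systems via Regular Loops of Trims}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper asks when a constrained system, such as a quadrotor with an arm, can follow closed paths exactly and for all time. A trim is an equilibrium that lies on the paths. For every real analytic system, we prove that a closed curve of trims strictly inside the state and input limits is shadowed, at every sufficiently low speed, by a periodic motion with zero path error. The only further hypothesis is that the static trim equations have full rank on this curve. No relative degree, controllability or property of the zero dynamics is assumed. The motion may therefore cross states where feedback linearization fails, and its input has any prescribed finite smoothness. If the curve is embedded and the linearized plant is controllable at one of its trims, a static feedback makes the orbit locally exponentially stable. Conversely, when the rank condition holds at all admissible trims, arbitrarily slow periodic following with a uniform margin requires such a curve. For an aerial manipulator with two closed analytic paths in almost any relative position, low-speed dual path following thus reduces to inverse kinematics and a static load test. Singular postures need not be avoided, the airframe may replace the center of mass, and one joint can suffice.
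\end{abstract}

\section{Introduction}
In aerial inspection, a tool has to stay on one curve while the vehicle that carries it stays on another. Tariq and Akhtar~\cite{tariq} call this task \emph{dual path following}. They treat it for a quadrotor with a three-joint arm by transverse feedback linearization (TFL)~\cite{nielsen} inside a quadratic program. Their normal form uses the center of mass as the vehicle point and breaks down at the singular postures of the arm. Their all-time guarantee assumes that the program stays feasible along the solution, and they leave a verifiable condition open. Their other assumption is easy to verify. It asks for one admissible equilibrium on both paths.

In this work we ask whether that static condition, imposed along a whole lap, is already enough. We call an equilibrium on the paths a \emph{trim}. A closed curve of trims is not a trajectory, since an underactuated vehicle must tilt in order to move along it. If a small path error is tolerated, it suffices to move slowly under a stabilizing feedback. Zero error is harder. The constraints then form a differential-algebraic equation whose order can change along the lap. Its internal dynamics can pass from oscillatory to unstable, and they can be uncontrollable at every trim. We show that, for analytic systems, none of this prevents exact following at low speed, provided the static equations have full rank.

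Moving slowly along steady states is the quasi-static deformation method of Coron and Tr\'elat~\cite{coron}, who stabilize the frozen linearizations. For paths given in a flat output, static admissibility is known to imply exact following~\cite{faulwasser}. For other outputs, stable inversion requires a relative degree and hyperbolic zero dynamics~\cite{devasia}, and free timing is known to relax the limits set by unstable zeros~\cite{aguiar}. Where the relative degree is lost, exact tracking imposes compatibility conditions on the reference~\cite{hirschorn}. General designs therefore accept an error near the singular set~\cite{hauser, tomlin, borisevich}. Exact crossings are known for arms at the kinematic level~\cite{kieffer}. They are also known for mechanical systems with one degree of underactuation, under sign conditions and at a crossing speed fixed by the model~\cite{surov18, surov25}. We know of no earlier result that gives exact following through arbitrary singularities of an analytic system.

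Our proof expands the motion in powers of the speed. The series may diverge, so we study the analytic relations that it satisfies. The contributions are as follows.
\begin{enumerate}[leftmargin=*,nosep]
\item We show that these relations always define a generically controllable system (Propositions~\ref{prop:torsion} and~\ref{prop:nf}).
\item We turn the series into a true motion. Every closed analytic curve of admissible regular trims of an analytic system is shadowed by slow periodic motions with zero path error (Theorem~\ref{thm:main}). When all admissible trims are regular, the condition is also necessary for arbitrarily slow periodic following with a uniform margin (Theorem~\ref{thm:iff}).
\item For an embedded curve with one linearly controllable trim, we stabilize the motion locally by static feedback (Theorem~\ref{thm:feedback}). We deduce a static test for low-speed dual path following (Corollary~\ref{cor:am}).
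\end{enumerate}
The timing along the paths is an outcome of the construction. An example in Section~\ref{sec:examples} shows that it cannot be prescribed exactly in general. We do not estimate the largest speed or the region of attraction.

\textit{Notation:} Analytic means real analytic, $\Circ := \Real/2\pi\mathbb{Z}$, and tuples are stacked as columns. For a matrix $J$ of full row rank, $J^+ := J^\top(JJ^\top)^{-1}$. Formal power series and Laurent series over $\cA$ are written $\cA[[\eps]]$ and $\cA((\eps))$. The order of a series is its least exponent, and $o(1)$ denotes a series of positive order.

\section{Preliminaries}
\subsection{Results From Analytic Geometry}\label{sec:analytic}
Besides the formal and convergent Weierstrass preparation and division theorems, we use three results.
\begin{enumerate}[leftmargin=*,nosep]
\item \emph{Frisch}~\cite{frisch}. The ring of germs of analytic functions along a compact semianalytic set is Noetherian.
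\item \emph{\L ojasiewicz}~\cite[Sec.~6]{bierstone}. If an analytic map $H$ has zero set $V\neq\emptyset$, then on each compact set $\operatorname{dist}(\cdot,V)\le C\norm{H}^r$ for some $C>0$ and $r\in(0,1]$.
\item \emph{Artin}~\cite{artin}. If analytic equations $h(\eps,c)=0$ have a formal power series solution $\bar c(\eps)$, then they have a convergent solution with the same value at $\eps=0$.
\end{enumerate}

\subsection{Differential Modules}
Let $K$ be a field of characteristic zero with a nonzero derivation $D$, and let $K[D]$ be its ring of differential operators. A differential module is a left $K[D]$-module. An element is \emph{torsion} if its derivatives span a finite-dimensional space. In a finitely generated module, the torsion elements form a finite-dimensional submodule with free quotient~\cite[Ch.~3]{jacobson}. A finite-dimensional module has a cyclic vector, whose derivatives span it~\cite[Ch.~2]{vdput}.

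Let $E_0$ be a field of characteristic zero with a nonzero derivation $\partial$. Equip $\FF := E_0((\eps))$ with $D := \eps\partial$, which raises orders by at least one. A subset of a finite-dimensional $\FF$-space is \emph{bounded} if the orders of its coordinates are bounded below. The next lemma is a form of the classical reduction of singularly perturbed systems~\cite[Ch.~VII]{wasow}.

\begin{lemma}\label{lem:split}
Let $W$ be a finite-dimensional differential module over $\FF$, spanned by a bounded set $\cL$ with $\cL\subset D\cL$. After extending scalars to a field $E((\eps^{1/n_0}))$, with $E$ finite over $E_0$, it is a direct sum of submodules $W_\lambda$. The labels are distinct monomials $\lambda=\lambda_0\eps^a$ with $\lambda_0\in E\setminus\{0\}$ and $a<1$. In a suitable basis of $W_\lambda$, the matrix of $D$ is $\lambda(U_\lambda+o(1))$ with $U_\lambda$ unipotent over $E$. In particular, $D$ is bijective on the extended module.
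\end{lemma}
\begin{proof}
Let $j=\dim W$, and let $e$ be cyclic with $D^je=\sum_{i=1}^jc_iD^{j-i}e$. Let $a$ be the minimum of $1$ and the numbers $\operatorname{ord}(c_i)/i$. In the basis $\eps^{-ai}D^ie$, $0\le i<j$, the matrix of $D$ is $\eps^a(A_0+o(1))$.

If $a<1$, the companion matrix $A_0$ is not nilpotent. Adjoin its eigenvalues. Since $D$ raises the order of a scalar by more than $a$, solving Sylvester equations order by order splits $W$ according to these eigenvalues. Repeat the argument on the block of the eigenvalue zero, which has smaller dimension, and merge blocks with equal labels.

At most one further block remains, on which $D$ raises orders by at least one. The projection of $\cL$ to that block is bounded and lies in its own image under $D$, so it is zero. Hence the block is zero. On each $W_\lambda$ the invertible matrix term dominates the derivative of the coordinates, so $D$ is bijective there.
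\end{proof}

\subsection{Aerial Manipulator Model}
Our motivating system is the model of~\cite{tariq}, with any number of actuated revolute joints $\vartheta$:
\begin{subequations}\label{eq:am}
\begin{align}
m\ddot p_c &= u_tRe_3-mge_3,\qquad \ddot u_t=u_d, \label{eq:com}\\
M_r(\vartheta)(\dot\omega_b,\ddot\vartheta) &= (\tau,\tau_\vartheta)+u_t\Upsilon(\vartheta)-c_r(\vartheta,\omega_b,\dot\vartheta). \label{eq:rot}
\end{align}
\end{subequations}
Here $p_c$ is the center of mass, $u_t$ the thrust and $\omega_b$ the body rate. The attitude $R$ has yaw $\psi\in\Circ$, and its roll and pitch lie in $(-\pi/2,\pi/2)$. The input is $(u_d,\tau,\tau_\vartheta)$. The matrix $M_r$ is positive definite, $c_r$ is quadratic in the velocities, and all terms are analytic.

The vehicle point $p_v$ is either $p_c$ or a point fixed in the airframe. The end effector is at $p_e=p_v+R\rho(\vartheta)$, with $\rho$ analytic.

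\section{Problem Formulation}\label{sec:problem}
Consider a control system with path constraints,
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad \alpha(x)=0.
\end{equation}
The state has $n$ coordinates, some of which may be angles in $\Circ$, and $\alpha$ has $n_\alpha$ components. The maps $f$ and $\alpha$ are analytic. Write $y:=(x,u)$. An open set $\cO$ of \emph{admissible} pairs $y$ describes the joint limits, actuator bounds, fixed obstacles and any other strict limits.

An \emph{exact motion} is a solution $y:\Real\to\cO$ of both equations in \eqref{eq:sys} with continuous input. A \emph{trim} is a pair $y$ with $f(x,u)=0$ and $\alpha(x)=0$. It is \emph{regular} if
\begin{equation}\label{eq:J}
J:=\begin{bmatrix}\partial f/\partial x & \partial f/\partial u\\ \partial\alpha/\partial x & 0\end{bmatrix}
\end{equation}
has full row rank there. This is a condition on the static equations only. The regular trims form an analytic manifold.

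\begin{assumption}\label{ass:loop}
There is an analytic map $y_0=(x_0,u_0):\Circ\to\cO$ whose values are regular trims.
\end{assumption}

We call $y_0$ the \emph{loop}. Any continuous closed curve of admissible regular trims is uniformly close to such a loop. To see this, approximate it by trigonometric polynomials and project onto the manifold of regular trims.

\begin{problem}\label{prob:main}
Under Assumption~\ref{ass:loop}, find
\begin{enumerate}[leftmargin=*,nosep]
\item a periodic exact motion that runs once along the loop and stays close to it,
\item a static feedback that makes its orbit invariant and locally exponentially stable, and that keeps all nearby solutions admissible for all time.
\end{enumerate}
\end{problem}

\section{Normal Form Near a Loop of Trims}\label{sec:normal}
\subsection{The Slow Expansion}
Let $J(\theta)$ be the matrix \eqref{eq:J} at $y_0(\theta)$. We look for motions of the form
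\begin{equation}\label{eq:ansatz}
y=y_0(\theta)+J(\theta)^+z,\qquad \zeta:=(\theta,z)\in\Circ\times\Real^{n+n_\alpha}.
\end{equation}
Substituting into $(f(x,u)-\dot x,\ \alpha(x))=0$ gives an analytic equation
\begin{equation}\label{eq:dae}
\Psi(\zeta,\dot\zeta)=0.
\end{equation}
On the circle $\Sigma:=\{z=0,\ \dot\zeta=0\}$ we have $\Psi=0$ and $\partial\Psi/\partial z=I$. Nothing is known about $\partial\Psi/\partial\dot\zeta$.

Let $\zeta_j=(\theta_j,z_j)$ be variables that stand for the time derivatives of $\zeta=\zeta_0$, and let $\chi:=(\zeta_0,\zeta_1)$. Let $\cH_1$ be the ring of germs along $\Sigma$ of analytic functions of $\chi$. The polynomial ring $\cH:=\cH_1[\zeta_2,\zeta_3,\dots]$ carries the total derivative $D:=\sum_j\zeta_{j+1}\cdot\partial/\partial\zeta_j$.

Let $v_j$ stand for the $j$th derivative of $\theta=v_0$ in the slow time $s=\eps t$. Let $\cA$ be the ring of polynomials in $v_1,v_2,\dots$ whose coefficients are analytic functions of $v_0\in\Circ$. Put $\partial_j:=\partial/\partial v_j$, and equip the integral domain $\cR:=\cA[[\eps]]$ with
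\begin{equation}\label{eq:Dslow}
D:=\eps\textstyle\sum_{j\ge0}v_{j+1}\partial_j.
\end{equation}

There is a unique series $Z=\sum_{j\ge1}\eps^jZ_j$, with entries in $\cR$, such that $\zeta=(v_0,Z)$ satisfies $\Psi(\zeta,D\zeta)=0$. Indeed, the coefficient of $\eps^j$ in this equation is $Z_j$ plus an expression in $Z_1,\dots,Z_{j-1}$. The substitution $\zeta_j=D^j(v_0,Z)$ defines a ring homomorphism $H\mapsto H^\sharp$ from $\cH$ to $\cR$ that commutes with $D$. Its kernel $\cI$ is a prime ideal that is stable under $D$ and contains the entries of $\Psi$.

Let $K_1$, $K$, $K'$ and $E_0$ be the fraction fields of $\cH_1/(\cI\cap\cH_1)$, $\cH/\cI$, $\cR$ and $\cA$. Then
\begin{equation*}
K_1\subset K\subset K'\subset\FF:=E_0((\eps)).
\end{equation*}

\subsection{Absence of Uncontrollable Modes}
Let $\Omega$ be the $K$-space generated by the entries of all $\dd\zeta_j$, modulo the relations $\dd H=0$ for $H\in\cI$. The exterior derivative $\dd$ and the contraction $\iota\,\dd\zeta_j:=\zeta_{j+1}$ respect these relations, so they act on the exterior algebra of $\Omega$. The Lie derivative $\dd\iota+\iota\dd$, again written $D$, makes $\Omega$ a differential module generated by $\dd\theta_0$ and $\dd z_0$.

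Each $\omega\in\Omega$ has a pullback $\omega^\sharp=\sum_jc_j(\omega)\,\dd v_j$, defined by $(\dd\zeta_i)^\sharp:=\sum_j\partial_j\big(D^i(v_0,Z)\big)\dd v_j$. The coefficients $c_j(\omega)\in\FF$ have orders tending to infinity, since each coefficient of a series involves finitely many $v_j$. By the chain rule, the pullback commutes with $\dd$, $\iota$ and $D$.

The module $\Omega$ is the linearization of all relations in $\cI$. Its torsion elements are the uncontrollable modes in the sense of Fliess~\cite{fliess}. The following fact is the reason why no controllability hypothesis is needed.

\begin{proposition}\label{prop:torsion}
The torsion submodule $T$ of $\Omega$ is zero.
\end{proposition}
\begin{proof}
\emph{Step 1: $T$ contains no slow modes.} The forms $\dd\theta_j$ pull back to $\eps^j\dd v_j$, so they are independent. Hence $K[D]\dd\theta_0$ is free, and $T':=K'\otimes_KT$ embeds in
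\begin{equation*}
Q:=K'\otimes_K\big(\Omega/K[D]\dd\theta_0\big).
\end{equation*}
In $Q$, the relation $\dd\Psi=0$ reads $\dd z_0=G\,\dd z_1$ with $G$ a matrix over $\cR$, because $(\partial\Psi/\partial z)^\sharp=I+o(1)$. Let $\cL_i$ be the $\cR$-span of the entries of $\dd z_0,\dots,\dd z_i$. For a row $c$ over $\cR$,
\begin{equation*}
D(cG\,\dd z_0)=\big(c+D(cG)\big)\dd z_0 .
\end{equation*}
The map $c\mapsto c+D(cG)$ is bijective, since $D$ raises orders. Thus $\cL_0\subset D\cL_0$. The identity $c\,\dd z_j=D(c\,\dd z_{j-1})-(Dc)\dd z_{j-1}$ then gives $\cL_i\subset D\cL_i$ for every $i$.

The space $Q$ is finite-dimensional. Otherwise it would map onto $K'[D]$, and the image of $\cL_0$ would be nonzero. A nonzero operator of least degree in that image could not be $D$ times another one.

Fix $i$ such that $\cL_i$ spans $Q$. By Lemma~\ref{lem:split}, applied to $\FF\otimes(Q/T')$, the map $D$ is injective on $Q/T'$. Hence $\cL:=\cL_i\cap T'$ satisfies
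\begin{equation}\label{eq:lattice}
\cL\subset D\cL.
\end{equation}
The set $\cL$ spans $T'$. Since $\cL_i$ is finitely generated, the coordinates of all elements of $\cL$ in a basis of $T$ have one common denominator in $\cR$. In particular, $\cL$ is bounded.

\emph{Step 2: the forms in $T$ pull back to zero.} Extend the maps $c_j$ linearly to $T'$. They satisfy
\begin{equation*}
c_j(D\omega)=Dc_j(\omega)+\eps c_{j-1}(\omega),\qquad c_{-1}:=0.
\end{equation*}
If $c_{j-1}=0$ on $T'$, then by \eqref{eq:lattice} the bounded set $c_j(\cL)\subset\FF$ lies in its own image under $D$, so it is zero. By induction, $\omega^\sharp=0$ for all $\omega\in T$. Since $K\subset\FF$, it follows that $\iota\omega=0$.

\emph{Step 3: $T$ carries a flat connection.} We first show that $T$ is integrable, as is known for explicit systems~\cite{aranda}. The map $T\to\Lambda^2(\Omega/T)$ induced by $\dd$ is $K$-linear and commutes with $D$, so its image consists of torsion elements. The module $\Omega/T$ has free generators $e_a$. Give $D^ie_a\wedge D^je_b$ the degree $i+j$, and identify two-forms with matrices of polynomials in two variables. On the part of top degree, $D$ acts as multiplication by the sum of the variables. It therefore raises the degree of every nonzero two-form, and the image is zero.

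Let $\omega$ now be a column that lists a basis of $T$. We have shown that $\dd\omega=\Gamma\wedge\omega$ for a matrix $\Gamma$ of one-forms. By Step 2, $D\omega=(\iota\Gamma)\omega$. From $\dd^2\omega=0$ we get $\dd\Gamma-\Gamma\wedge\Gamma\equiv0$ modulo $T$, and Step 2 gives $\dd\Gamma^\sharp=\Gamma^\sharp\wedge\Gamma^\sharp$. Write $\Gamma^\sharp=\sum_j\Gamma_j\dd v_j$. For rows $c$ over $\FF$, the formula $\nabla_j(c\,\omega):=(\partial_jc+c\Gamma_j)\omega$ then defines commuting operators on $W:=\FF\otimes T$, and
\begin{equation}\label{eq:flat}
\begin{gathered}
D=\eps\textstyle\sum_jv_{j+1}\nabla_j,\\
[\nabla_0,D]=0,\qquad [\nabla_{j+1},D]=\eps\nabla_j.
\end{gathered}
\end{equation}

\emph{Step 4: each leading eigenvalue is affine in some $v_j$.} Apply Lemma~\ref{lem:split} to $W$ and $\cL$. The derivations $\partial_j$ extend uniquely to $E$, and each element of $E$ is annihilated by all but finitely many of them.

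We claim that every $\nabla_j$ preserves every $W_\lambda$. Suppose that $j=0$ or that the claim holds for $j-1$. By \eqref{eq:flat}, the block of $\nabla_j$ from $W_\lambda$ to $W_{\lambda'}$, $\lambda'\ne\lambda$, is linear and commutes with $D$. Its matrix $Y$ satisfies
\begin{equation*}
DY=\lambda(U_\lambda+o(1))Y-Y\lambda'(U_{\lambda'}+o(1)).
\end{equation*}
If $Y\ne0$, the leading terms on the right cannot cancel, since $\lambda\neq\lambda'$ and both $U_\lambda$ and $U_{\lambda'}$ are unipotent. They have lower order than $DY$. Hence $Y=0$.

Let $\gamma_j$ be the trace of the matrix of $\nabla_j$ on $W_\lambda$, in the basis of Lemma~\ref{lem:split}. The orders of the $\gamma_j$ tend to infinity, and flatness gives $\partial_i\gamma_j=\partial_j\gamma_i$. Let $\bar\gamma_j\in E$ be the coefficient of $\eps^{a-1}$ in $\gamma_j$, where $\lambda=\lambda_0\eps^a$. Taking traces in \eqref{eq:flat} yields the finite sum
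\begin{equation*}
\lambda_0\dim W_\lambda=\textstyle\sum_jv_{j+1}\bar\gamma_j .
\end{equation*}
Let $l$ be the largest index with $\bar\gamma_l\ne0$. Then $\partial_{l+1}\bar\gamma_j=\partial_j\bar\gamma_{l+1}=0$ for all $j$. Thus $\lambda_0$ is a polynomial of degree one in $v:=v_{l+1}$ over the field $E_c:=\ker\partial_{l+1}\subset E$.

The element $v$ is transcendental over $E_c$, we have $\cA\subset E_c[v]$, and $E$ is finite over $E_c(v)$. Extending the $\lambda_0$-adic valuation of $E_c(v)$ gives a discrete valuation ring $\mathcal{V}_\lambda$ of $E$ that contains $\cA$ and has $\lambda_0$ in its maximal ideal.

\emph{Step 5: contradiction.} Suppose $T\ne0$, and take a nonzero $e\in\cL$. By \eqref{eq:lattice}, $D^{-j}e\in\cL$ for all $j\ge0$. If the coordinate row of $e$ in $W_\lambda$ has leading term $\eps^{o_\lambda}\bar e_\lambda$, then that of $D^{-j}e$ has leading term
\begin{equation*}
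\eps^{o_\lambda-ja}\,\lambda_0^{-j}\,\bar e_\lambda U_\lambda^{-j}.
\end{equation*}
Fix a block $\lambda$ that attains the least of these exponents for all large $j$, and put $\mathcal{V}:=\mathcal{V}_\lambda$.

Express the basis of Lemma~\ref{lem:split} in terms of $\omega$, and truncate its coefficients at a high order. This does not change the leading term of any full coordinate row. The new basis is defined over the fraction field of $\cR':=\mathcal{V}[[\eps^{1/n_0}]]$, and $\cR'\supset\cR$. By Step 1, the coordinates of $\cL$ in this basis have a common denominator in $\cR'$. Let $d_0\ne0$ be its leading coefficient. Then the entries of $d_0\lambda_0^{-j}\bar e_\lambda U_\lambda^{-j}$ lie in $\mathcal{V}$ for all large $j$.

Since $U_\lambda$ is unipotent, the entries of its powers have valuations bounded below. The same then holds for $\lambda_0^{-j}\bar e_\lambda$. This is impossible, because $\bar e_\lambda\neq0$ and $\lambda_0$ has positive valuation.
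\end{proof}

\subsection{An Explicit System With a Singular Set}
We now turn the relations in $\cI$ into a control system for $\chi$. Let $w$ be a maximal subvector of $\zeta_2$ such that $1$ and the entries of $w$ are linearly independent over $K_1$. In $K$, every entry of $\zeta_2$ is then affine in $w$ with coefficients in $K_1$. Choose representatives of these coefficients with a common denominator $\delta\in\cH_1\setminus\cI$. This gives a system
\begin{equation}\label{eq:nf}
\dot\chi=F(\chi,w):=\big(\zeta_1,\ F_0(\chi)+F_1(\chi)w\big),
\end{equation}
defined where $\delta\neq0$, such that $\delta\,(D\chi-F)$ has entries in $\cI$.

By Frisch's theorem, a finite vector $H$ generates $\cI\cap\cH_1$. Let $V:=\{H=0\}$. Choose a minor of $\partial H/\partial\chi$ of maximal size that is not in $\cI$, and write it as
\begin{equation*}
\mu:=\det(\partial\eta/\partial\chi^{\two}).
\end{equation*}
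Here $\eta$ is a subvector of $H$, and $\chi$ is split into $\chi^{\one}$ and $\chi^{\two}$. Finally, let
\begin{equation}\label{eq:Bj}
B_0:=\partial F/\partial w,\qquad B_{j+1}:=(\partial F/\partial\chi)B_j-\dot B_j,
\end{equation}
where the dot is the derivative along \eqref{eq:nf}. These are the controllability matrices of~\cite{silverman}. They are functions of $\chi,w,\dot w,\dots$, so their entries lie in $\cH[1/\delta]$.

\begin{proposition}\label{prop:nf}
On a neighborhood of $\Sigma$, the map $\Psi$ vanishes on $V$, and $V\cap\{\delta\ne0\}$ is invariant under \eqref{eq:nf} for every input. Moreover, the rows of $[B_0\ B_1\ \cdots]$ that belong to $\chi^{\one}$ are independent over $K$.
\end{proposition}
\begin{proof}
The entries of $\Psi$ lie in $\cI\cap\cH_1$, so they are combinations of those of $H$. In $K$ we have $(\partial H/\partial\chi)F=DH=0$. By the choice of $w$, each coefficient of this affine function of $w$ vanishes in $K_1$. After multiplication by $\delta$, these coefficients are combinations of the entries of $H$. The finitely many identities obtained in this way hold on one neighborhood of $\Sigma$. Along \eqref{eq:nf}, the vector $H$ therefore solves a homogeneous linear differential equation, which proves invariance.

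Next we show that the entries of $\dd\chi^{\one}$ are independent in $\Omega$. Given any vector $X^{\one}$ over $K$, the maximality of $\mu$ provides $X^{\two}$ with $(\partial H/\partial\chi)X=0$ in $K$. Then $X\cdot\partial/\partial\chi$ defines a derivation $K_1\to K$, which extends to $K$ in characteristic zero. The elements of $\cH$ are polynomial in $\zeta_2,\zeta_3,\dots$, so the extension obeys the chain rule on $\cH$. It thus defines a linear functional on $\Omega$ that maps $\dd\chi^{\one}$ to $X^{\one}$.

Now let $c$ be a row over $K$ with $cB_j=0$ for all $j$. Then $D(c\,\dd\chi)=c'\dd\chi$ with $c':=Dc+c\,\partial F/\partial\chi$, and
\begin{equation*}
c'B_j=D(cB_j)+cB_{j+1}=0.
\end{equation*}
By induction, all derivatives of $c\,\dd\chi$ stay in the span of $\dd\chi$. So $c\,\dd\chi$ is torsion, and it vanishes by Proposition~\ref{prop:torsion}. If $c$ is supported on $\chi^{\one}$, this forces $c=0$.
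\end{proof}

Choose a square submatrix $\mathbf{B}$ that uses all of these rows and is invertible over $K$. Let $\kappa\in\cH$ be $\det\mathbf{B}$ times a power of $\delta$. Define
\begin{equation}\label{eq:Delta}
\Delta:=\delta\mu\kappa,\qquad \cE:=\big(H,\ \delta\,(D\chi-F)\big).
\end{equation}
Then $\cE^\sharp=0$ and $\Delta^\sharp\ne0$. Where $\Delta\ne0$, the system can be steered within $V$. A lap may still have to cross the set $\Delta=0$, where \eqref{eq:nf} need not be defined.

\section{Exact Motions and Their Stabilization}\label{sec:motions}
We first build an approximate solution whose residual is bounded by a high power of $\Delta$, as in the hypothesis of Tougeron's implicit function theorem~\cite{tougeron}. We then remove the residual by steering on intervals that shrink toward the zeros of $\Delta$. The use of localized corrections for an underdetermined equation follows an idea of Gromov~\cite[Sec.~2.3]{gromov}.

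\subsection{Approximate Solutions}
Write $\Delta^\sharp=\eps^M(\Delta_M+o(1))$ with $0\ne\Delta_M\in\cA$. Choose $\varsigma(s)$ equal to $s$ plus a trigonometric polynomial such that
\begin{equation*}
\bar\Delta(s):=\Delta_M\big(\varsigma(s),\varsigma'(s),\dots\big)\not\equiv0.
\end{equation*}
Only a generic finite jet at $s=0$ is required, so $\varsigma$ can be as $C^1$-close to the identity as desired. We write $\Delta[\zeta]$ and $\cE[\zeta]$ for the values of \eqref{eq:Delta} along a curve $\zeta$, with $d/dt=\eps\,d/ds$.

\begin{lemma}\label{lem:approx}
Let $k,L\ge1$ be integers. For all small $\eps>0$ there is a smooth $2\pi/\eps$-periodic curve $\hat\zeta(t)$ such that, with $\beta:=\eps|\Delta[\hat\zeta]|$,
\begin{enumerate}[leftmargin=*,nosep]
\item the $j$th derivative of $\hat\zeta(t)-(\varsigma(\eps t),0)$ is $O(\eps^{j+1})$ for each $j\ge0$,
\item $\beta$ has finitely many zeros in a period,
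\item $\cE[\hat\zeta]$ and its first $k$ derivatives are bounded by $\beta^L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Substituting $v_j=\varsigma^{(j)}(s)$ into $(v_0,Z)$ gives a formal curve $\bar\zeta(s,\eps)$ with analytic periodic coefficients. It satisfies $\cE[\bar\zeta]=0$ and $\Delta[\bar\zeta]=\eps^M(\bar\Delta+o(1))$. Fix $N>(M+1)L+k$, and write $\bar\zeta=\zeta^N+\eps^N\tilde\zeta$, where $\zeta^N$ collects the orders below $N$. If $\pi$ has bounded $s$-derivatives of each order, then $\hat\zeta=\zeta^N+\eps^N\pi$ satisfies the first claim, and
\begin{equation}\label{eq:away}
\cE[\hat\zeta]=O(\eps^N),\qquad \Delta[\hat\zeta]=\eps^M\big(\bar\Delta+O(\eps)\big),
\end{equation}
with the same bounds for derivatives. This gives the other claims outside any fixed neighborhood of the finitely many zeros of $\bar\Delta$. It remains to choose $\pi$ near each zero.

Translate a zero of multiplicity $q$ to $s=0$. By formal preparation in $\Real[[s,\eps]]$, the series $\eps^{-M}\Delta[\bar\zeta]$ is a unit times a monic polynomial $\bar P$ in $s$, with $\bar P=s^q$ at $\eps=0$. Let $n_1$ bound the orders of the derivatives that occur in $\cE$ and $\Delta$. Let $\bar\pi$ be the remainder of $\tilde\zeta$ on division by $\bar P^{N+n_1}$. The curves $\zeta^N+\eps^N\bar\pi$ and $\bar\zeta$ agree modulo $\eps^N\bar P^N$, together with their first $n_1$ derivatives. Hence the pair $(\pi,P)=(\bar\pi,\bar P)$ satisfies
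\begin{equation}\label{eq:div}
\begin{aligned}
P^N&\ \text{divides}\ \ \eps^{-N}\cE[\zeta^N+\eps^N\pi],\\
P&\ \text{divides}\ \ \eps^{-M}\Delta[\zeta^N+\eps^N\pi].
\end{aligned}
\end{equation}

Now regard the coefficients of a polynomial $\pi$ of degree below $q(N+n_1)$, and of a monic $P$ of degree $q$, as unknowns. By \eqref{eq:away}, both dividends in \eqref{eq:div} are analytic in $(s,\eps,\pi)$, including at $\eps=0$. By Weierstrass division, the coefficients of their remainders are analytic in $(\eps,\pi,P)$. Thus \eqref{eq:div} is a finite system of analytic equations. By uniqueness of formal division, $(\bar\pi,\bar P)$ is a formal solution. Artin's theorem gives a convergent solution with $P=s^q$ at $\eps=0$.

For this solution, the quotients in \eqref{eq:div} are analytic near $(s,\eps)=(0,0)$. The second one equals $\bar\Delta(s)/s^q$ at $\eps=0$, so it does not vanish at the origin. On a fixed interval $|s|\le s_0$ and for small $\eps$, we obtain
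\begin{equation*}
\beta\ge C^{-1}\eps^{M+1}|P|,\qquad \norm{\cE[\hat\zeta]^{(j)}}\le C\eps^N|P|^{N-k},\quad j\le k.
\end{equation*}
The choice of $N$ gives the last two claims on this interval. Take $s_0$ so small that these intervals are disjoint, and multiply $\pi$ by a fixed cutoff that is supported in $|s|<s_0$ and equals one for $|s|\le s_0/2$. Where the cutoff differs from one, \eqref{eq:away} applies.
\end{proof}

\subsection{Removing the Residual}
\begin{lemma}\label{lem:correct}
For each $k\ge1$ there is $L$ with the following property. For all small $\eps$, \eqref{eq:dae} has a $2\pi/\eps$-periodic solution $\zeta$ of class $C^k$ such that $\zeta-\hat\zeta$ and its first $k$ derivatives are bounded by $\beta^2$.
\end{lemma}
\begin{proof}
Let $\hat\chi$ and $\hat w$ be the values of $\chi$ and $w$ along $\hat\zeta$. The letter $c$ denotes exponents that may grow from line to line but do not depend on $L$, on $\eps$ or on time. Constants $C$ may depend on $L$. Since $\beta\le C\eps$, one power of $\beta$ absorbs any constant when $\eps$ is small.

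\emph{Step 1: intervals and nodes.} Let $c_0\ge1$ be an exponent to be fixed below. Consider the maximal dyadic subintervals of the period whose length $h$ is at most the minimum of $\beta^{c_0}$ on them. They form a locally finite partition of $\{\beta>0\}$. The function $\beta$ has Lipschitz constant $O(\eps)$. On such an interval $[t_0,t_1]$, with $b:=\beta(t_0)$, maximality therefore gives
\begin{equation*}
b^{c_0}/4\le h\le b^{c_0},\qquad b/2\le\beta\le2b.
\end{equation*}
By the \L ojasiewicz inequality and Lemma~\ref{lem:approx}, each endpoint $t_i$ has a node $\chi_i\in V$ within $C\beta(t_i)^{rL}$ of $\hat\chi(t_i)$. Choose the nodes periodically. We will join $\chi_0$ to $\chi_1$ by a solution of \eqref{eq:nf}.

\emph{Step 2: conditioning.} Let $\chi$ lie in the ball of radius $b$ about $\hat\chi(t_0)$, and evaluate $\Delta$ with the derivatives of $\hat w$ at any $t\in[t_0,t_1]$. Then $|\Delta|\ge b/\eps-Cb$. The factors of $\Delta$ are bounded, so $|\delta|,|\mu|,|\kappa|\ge b$. Hence $\mathbf{B}^{-1}$ is bounded by $b^{-c}$. So are $F$ and its derivatives up to any fixed order, for $\norm{w-\hat w}\le1$. These exponents do not depend on $c_0$.

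For large $c_0$ and $L$, every solution from $\chi_0$ with $\norm{w-\hat w}\le1$ stays in the ball on $[t_0,t_1]$. The transition matrix $\Xi$ of its linearization is $I+O(hb^{-c})$.

\emph{Step 3: steering.} Let $\varphi\ge0$ be a fixed smooth bump, rescaled to have support in $(t_0,t_1)$ and integral one. Suppose that column $l$ of $\mathbf{B}$ comes from column $i_l$ of $B_{j_l}$. Apply the input
\begin{equation*}
w=\hat w+\textstyle\sum_l\nu_l\,\varphi^{(j_l)}e_{i_l}
\end{equation*}
from $\chi(t_0)=\chi_0$, and let $\Pi(\nu):=\chi^{\one}(t_1)$. Along the solution with $\nu=0$, integration by parts and \eqref{eq:Bj} give
\begin{equation*}
\int_{t_0}^{t_1}\Xi(t_1,t)B_0\,\varphi^{(j)}\,dt=\int_{t_0}^{t_1}\Xi(t_1,t)B_j\,\varphi\,dt .
\end{equation*}
Therefore $\Pi'(0)=\mathbf{B}(t_0)+O(hb^{-c})$. Fix $c_0$ so large that this implies $\norm{\Pi'(0)^{-1}}\le b^{-c}$. From now on $c$ may depend on $c_0$.

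The second variational equation gives $\norm{\Pi''}\le b^{-c}$ on a ball $\norm{\nu}\le b^c$. The curve $\hat\chi$ solves \eqref{eq:nf} with input $\hat w$ up to an error $b^{L-c}$. Gronwall's inequality then gives $\norm{\Pi(0)-\chi_1^{\one}}\le b^{rL-c}$. For large $L$, the map
\begin{equation*}
\nu\mapsto\nu-\Pi'(0)^{-1}\big(\Pi(\nu)-\chi_1^{\one}\big)
\end{equation*}
is a contraction of a ball $\norm{\nu}\le b^{rL-c}$. Its fixed point satisfies $\chi^{\one}(t_1)=\chi_1^{\one}$.

By Proposition~\ref{prop:nf}, the solution stays in $V$, so $\eta(\chi(t_1))=0=\eta(\chi_1)$. These two points are within $b^{rL-c}\le b^2$ of each other. Since $|\mu|\ge b$, the map $\eta(\chi_1^{\one},\cdot)$ is injective on the ball of radius $b^2$ about $\chi_1^{\two}$. Hence $\chi(t_1)=\chi_1$.

\emph{Step 4: gluing.} The input equals $\hat w$ near each node. The pieces thus form a smooth solution of \eqref{eq:nf} in $V$ on $\{\beta>0\}$, and hence a solution of \eqref{eq:dae} there. On each interval, $\chi-\hat\chi$ is bounded by $b^{rL-c}$, and so are $w-\hat w$ and its first $k$ derivatives. Subtract the equations for $\chi$ and $\hat\chi$, differentiate repeatedly, and use Lemma~\ref{lem:approx}. Each differentiation costs a fixed power of $b$, so the first $k$ derivatives of $\chi-\hat\chi$ obey a bound of the same form.

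Choose $L$ so large that all these bounds are below $\beta^2$. Then $\chi-\hat\chi$ and its first $k$ derivatives tend to zero at the isolated zeros of $\beta$. Setting $\chi=\hat\chi$ there gives a curve of class $C^k$, which satisfies \eqref{eq:dae} everywhere by continuity.
\end{proof}

\subsection{Exact Following and Safety}
The two lemmas settle the first item of Problem~\ref{prob:main}.

\begin{theorem}\label{thm:main}
Let $f$ and $\alpha$ be analytic, and let Assumption~\ref{ass:loop} hold. There is an analytic reparameterization $\varsigma$ of $\Circ$, as $C^1$-close to the identity as desired, with the following property. For every $k\ge1$ there are $\eps_0,C>0$ such that, for each $\eps\in(0,\eps_0)$, system \eqref{eq:sys} has a $2\pi/\eps$-periodic exact motion $y$ of class $C^k$. The deviation $\tilde y(t):=y(t)-y_0(\varsigma(\eps t))$ satisfies
\begin{equation}\label{eq:shadow}
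\norm{\tilde y}\le C\eps,\qquad \norm{\tilde y^{(j)}}\le C\eps^2,\quad 1\le j\le k.
\end{equation}
\end{theorem}
\begin{proof}
Insert the solution of Lemma~\ref{lem:correct} into \eqref{eq:ansatz}. The result solves \eqref{eq:sys}. The first claim of Lemma~\ref{lem:approx} and $\beta\le C\eps$ give \eqref{eq:shadow}. The loop is a compact subset of the open set $\cO$, so the motion is admissible for small $\eps$.
\end{proof}

The proof uses only \eqref{eq:dae}. It applies to any analytic implicit equation $\Phi(y,\dot y)=0$ and any closed analytic curve of zeros of $\Phi(\cdot,0)$ on which $\partial\Phi/\partial y$ has full row rank.

For the converse, let a continuous map $\alpha^{-1}(0)\to\Circ^l$ give the positions along $l$ closed paths. The \emph{lap vector} of a closed curve in $\alpha^{-1}(0)$ is its vector of winding numbers under this map.

\begin{theorem}\label{thm:iff}
Let $f$ and $\alpha$ be analytic, and suppose that every admissible trim is regular. For each $\mathbf{n}\in\mathbb{Z}^l$, the following are equivalent.
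\begin{enumerate}[leftmargin=*,nosep]
\item Some closed curve of admissible trims has lap vector $\mathbf{n}$.
\item Some compact subset of $\cO$ contains, for every $\bar v>0$, a periodic exact motion with $\norm{\dot x}\le\bar v$ and lap vector $\mathbf{n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Closed curves in a compact subset of $\alpha^{-1}(0)$ have the same lap vector if they are uniformly close enough. Given the first statement, approximate the curve by an analytic loop and apply Theorem~\ref{thm:main}.

Conversely, the motions of the second statement satisfy $\alpha=0$ and $\norm{f}\le\bar v$ in a fixed compact set. As $\bar v\to0$, they approach the trims in that set uniformly. Those trims form a compact subset of the manifold of admissible trims. For small $\bar v$, the nearest-point projection onto this manifold maps the motion to a nearby closed curve of admissible trims.
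\end{proof}

We turn to the second item of Problem~\ref{prob:main}. One special case links it to TFL. Suppose that $f$ is affine in $u$ and that $\alpha$ has a vector relative degree along the whole loop. Let $\xi$ collect the components of $\alpha$ and their derivatives below the relative degree. The next derivatives are $b_\alpha+D_\alpha u$, where $D_\alpha$ has full row rank. For a suitable gain $K_\xi$, the feedback
\begin{equation}\label{eq:tfl}
u=D_\alpha^+(K_\xi\xi-b_\alpha)+(I-D_\alpha^+D_\alpha)u'
\end{equation}
gives $\dot\xi=\Lambda\xi$ with $\Lambda$ Hurwitz. The \emph{tangential system} is the restriction to $\mathcal{P}:=\{\xi=0\}$, with input $u'$.

\begin{theorem}\label{thm:feedback}
In the setting of Theorem~\ref{thm:main}, let $x_0$ be an embedding, let $k\ge n+1$, and let $\eps$ be small.
\begin{enumerate}[leftmargin=*,nosep]
\item Suppose that $(\partial f/\partial x,\partial f/\partial u)$ is controllable at one trim of the loop. Then a static feedback of class $C^{k-1}$ reproduces the motion and makes its orbit locally exponentially stable. All solutions that start near the orbit exist and are admissible for all $t\ge0$, and $\alpha$ tends to zero exponentially along them.
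\item Suppose instead that \eqref{eq:tfl} is defined along the loop and that the linearized tangential system is controllable at one of its trims. Then the same holds with a feedback of the form \eqref{eq:tfl}, which also keeps $\mathcal{P}$ invariant near the orbit.
\end{enumerate}
\end{theorem}
\begin{proof}
We use transverse linearization~\cite{hauserchung}. Let $(x_*,u_*)$ be the motion. By \eqref{eq:shadow}, the map $s\mapsto x_*(s/\eps)$ is $C^1$-close to $x_0\circ\varsigma$, so the orbit is embedded. Let $\bar t(x)$ be the phase of the orbit point nearest to $x$, and consider
\begin{equation}\label{eq:fb}
u=u_*(\bar t(x))+K_\perp(\bar t(x))\big(x-x_*(\bar t(x))\big).
\end{equation}

The time derivatives of the linearization along the motion are $O(\eps)$ up to order $k$. When the motion passes the controllable trim, the controllability matrix of~\cite{silverman} is therefore within $O(\eps)$ of the Kalman matrix. Hence the periodic linearization is controllable. It stays so under the feedback $u_*(\bar t(x))$, and after taking the quotient by the periodic solution $\dot x_*$. This quotient describes the variation normal to the orbit, which is the linear part of $x-x_*(\bar t(x))$.

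A controllable periodic system has a stabilizing periodic gain~\cite{bittanti}, which we may take smooth by approximation. With this $K_\perp$, all nontrivial Floquet multipliers lie inside the unit circle, so the orbit is exponentially stable. Since $\cO$ is open and $\alpha=0$ on the orbit, the first claim follows.

For the second claim, the motion solves the system obtained from \eqref{eq:tfl} with $u'=u_*$. Define $u'$ by \eqref{eq:fb}, with $K_\perp$ chosen for the variations tangent to $\mathcal{P}$. The closed-loop linearization is block triangular, and its other diagonal block is $\Lambda$.
\end{proof}

In the first case only the orbit is claimed to be invariant. Where $D_\alpha$ loses rank, the equation $b_\alpha+D_\alpha u=0$ can be unsolvable at some points of $\mathcal{P}$. No feedback then makes all of $\mathcal{P}$ invariant.

\section{Application and Examples}\label{sec:examples}
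\subsection{Dual Path Following}
Consider \eqref{eq:am} with two closed paths $\gamma_c$ and $\gamma_e$. Let $\sigma_j:\Circ\to\Real^3$ be an analytic embedding onto $\gamma_j$, and let $\gamma_j=\{s_j=0\}$ with $s_j$ analytic and of rank two on $\gamma_j$. Put $\alpha:=(s_c(p_v),s_e(p_e))$. If the heading is prescribed by an analytic function $\psi_{\rm des}(p_v)$, append the heading error to $\alpha$.

The equilibria of \eqref{eq:am} have zero velocity, level attitude and
\begin{equation}\label{eq:load}
u_t=mg,\qquad (\tau,\tau_\vartheta)=-mg\,\Upsilon(\vartheta).
\end{equation}
The trims therefore correspond to the solutions of
\begin{equation}\label{eq:ik}
\sigma_e(\ell_e)-\sigma_c(\ell_c)-R_z(\psi)\rho(\vartheta)=0,
\end{equation}
where $R_z(\psi)$ is the rotation about $e_3$, and $\psi$ is either free or equal to $\psi_{\rm des}(\sigma_c(\ell_c))$. We call a solution admissible if its trim is, and regular if the left-hand side of \eqref{eq:ik} is a submersion there. The path parameters count as variables, so a solution can be regular at a singular posture.

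\begin{corollary}\label{cor:am}
Consider \eqref{eq:am} with any number of joints, either choice of $p_v$, and two closed analytic paths.
\begin{enumerate}[leftmargin=*,nosep]
\item Every embedded closed analytic curve of admissible regular solutions of \eqref{eq:ik} is shadowed, at all sufficiently low speeds, by periodic exact motions. Each is locally exponentially orbitally stabilizable by a static feedback that respects all limits for all time.
\item For almost every translation of $\gamma_e$, arbitrarily slow periodic exact motions with a given lap vector exist in a compact subset of $\cO$ if and only if \eqref{eq:ik} has a closed curve of admissible solutions with that lap vector.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:rot}, the inputs assign $(\dot\omega_b,\ddot\vartheta)$ freely. In the linearization of \eqref{eq:com}, the tilt drives the horizontal acceleration and the thrust drives the vertical one. The linearization at each equilibrium is thus feedback equivalent to chains of integrators, so it is controllable.

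In particular, $\partial f/\partial y$ has full row rank. Its kernel is the tangent space of the manifold of equilibria, which is parameterized by $(p_v,\psi,\vartheta)$. Hence \eqref{eq:J} has full row rank exactly when $\alpha$ is a submersion on this manifold. After solving the vehicle and heading equations, this says that $\sigma_c+R_z\rho$ is transverse to $\gamma_e$, which is regularity for \eqref{eq:ik}. Theorems~\ref{thm:main} and~\ref{thm:feedback} give the first claim. By Sard's theorem, all solutions of \eqref{eq:ik} are regular for almost every translation. Theorem~\ref{thm:iff} gives the second claim.
\end{proof}

For the robot of~\cite{tariq}, the test is the static assumption of that paper, imposed along a lap and without the singularity margin. The vehicle speed is no longer held constant, and it may have to change sign.

If a barrier $h$ of~\cite{tariq} is positive on the loop, its inequality $\ddot h+k_2\dot h+k_1h\ge0$ holds strictly on the orbit for any fixed gains and small $\eps$, since $\dot h$ and $\ddot h$ are $O(\eps)$. Under our feedback it then holds for all time near the orbit.

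Suppose also that the columns of $R\,\partial\rho/\partial\vartheta$ together with $\sigma_e'$ span $\Real^3$ along the loop, and that one posture on the loop is nonsingular. The decoupling matrix computed in~\cite[Prop.~1]{tariq} then shows that $D_\alpha$ has full row rank. At the nonsingular posture, the tangential system is equivalent to two chains of integrators. The second part of Theorem~\ref{thm:feedback} thus keeps the path-following manifold invariant near the orbit, including at the singular postures on the loop.

\subsection{An Arm With One Joint}
Let the heading be free, and let a single link be hinged on the thrust axis, so that $\rho(\vartheta)=-a_0e_3+l_0R_y(\vartheta)e_1$. Put $\bar p(\ell_c,\ell_e):=\sigma_e(\ell_e)-\sigma_c(\ell_c)+a_0e_3$. Suppose that $l_0$ is a regular value of $\norm{\bar p}$ and that
\begin{equation*}
\norm{\bar p(\ell,\ell)}<l_0<\norm{\bar p(\ell,\ell+\pi)}\qquad\text{for all }\ell.
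\end{equation*}
The level set $\norm{\bar p}=l_0$ separates the two boundary circles of the annulus $0\le\ell_e-\ell_c\le\pi$. It therefore contains an embedded closed curve with lap vector $(1,1)$. This is a form of the ladder-moving argument of~\cite{goodman}.

If $\bar p$ is nowhere vertical on this curve, then \eqref{eq:ik} determines $\psi$ and $\vartheta\in(-\pi/2,\pi/2)$ analytically. These angles move the link in all directions normal to $\bar p$, while the path parameters change $\norm{\bar p}$. The solutions are thus regular, and Corollary~\ref{cor:am} applies whenever they are admissible.

The two paths simulated in~\cite{tariq} lie over the same circle of radius $1.2$\,m, so $\bar p$ is vertical only when $\ell_c=\ell_e$. For $0\le a_0\le0.18$\,m, their altitude profiles give $\norm{\bar p(\ell,\ell)}\le0.37$\,m, and $\norm{\bar p(\ell,\ell+\pi)}\ge2.4$\,m. For almost every $l_0$ between these bounds, one joint is enough to follow both paths exactly, provided the postures and the loads \eqref{eq:load} are strictly within the limits.

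\subsection{Free Timing and Regularity Are Needed}
Consider the implicit equation
\begin{equation}\label{eq:example}
\ddot z\sin\theta+z=\dot\theta^2\cos\theta,
\end{equation}
whose static solutions $z=0$ form a regular loop. Its internal mode is oscillatory on half of the lap and a saddle on the other half. The equation is singular in between. At every static solution, the linearization does not involve the variation of $\theta$. By the remark after Theorem~\ref{thm:main}, \eqref{eq:example} still has slow periodic solutions of any finite smoothness in which $\theta$ makes one turn.

No such solution of class $C^2$ has $\theta=\eps t$, for any $\eps>0$. To see this, let $z_j$ be the Fourier coefficients of $z$ in the variable $\theta$, and put $a_j:=j^2z_j$, so that $a_j\to0$. For $j\ge1$, \eqref{eq:example} gives
\begin{equation*}
\frac{\eps^2}{2\mathrm{i}}(a_{j+1}-a_{j-1})+\frac{a_j}{j^2}=\begin{cases}\eps^2/2,& j=1,\\ 0,& j\ge2.\end{cases}
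\end{equation*}
Summing over $j=l+1,l+3,\dots$ shows that
\begin{equation*}
|a_l|\le\frac{2}{\eps^2l}\,\sup_{j>l}|a_j|,\qquad l\ge1.
\end{equation*}
Hence $a_j=0$ for large $j$, and then for all $j\ge1$ by the recursion. This contradicts the equation for $j=1$. Exact periodic tracking thus fails at every constant speed, although exact path following succeeds.

Regularity cannot be dropped either. For $\dot\theta=u$ and $\dot z=u^2$ with no path constraint, the circle $z=u=0$ consists of trims that are not regular. Every periodic motion of this system is constant.

\section{Conclusion}
This paper showed that, for analytic systems, a loop of admissible regular trims can be followed at low speed with zero path error, whatever singularities the path constraints have. The relations satisfied by the slow expansion define a generically controllable system, and Artin approximation makes the residual vanish where controllability fails. For an embedded loop with one controllable trim, static feedback stabilizes the resulting orbit locally. For aerial manipulators and almost every placement of two closed analytic paths, this gives a necessary and sufficient static test for arbitrarily slow periodic dual path following with a uniform margin. Explicit bounds on the speed and on the region of attraction, infinitely smooth inputs, and paths that are only piecewise analytic remain open.

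\end{document}
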